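# The analogy theorem for efficient models and the price of Lipschitz regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee that a model survives a change of data domain usually rests on one of two hypotheses. Either the model is *stable*, that is, constant near the data, or it is *regular*, that is, the sign of a Lipschitz score with a margin. For arbitrary functions these hypotheses are interchangeable, and optimal transport says exactly when such models transfer. Machine learning models, however, are programs of bounded size.

We prove necessary and sufficient conditions for the transfer of polynomial-size models. All regular models transfer if and only if the transfer is derivable in a Hoare logic with three rules. This gives unconditional computational versions of the Strassen and Kantorovich–Rubinstein theorems.

We then separate stability from regularity, assuming indistinguishability obfuscation and injective one-way functions. For every $\alpha>0$ we construct a task on $\{0,1\}^N$ with a polynomial-time classifier that stays correct when a constant fraction of the bits is changed. Yet at radius $N^\alpha$, no polynomial-size Lipschitz model has noticeably better certified accuracy than a constant guess.

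In the $\ell_p$ metric, the radius lost in passing from stability to regularity has the sharp exponent $\max(1/p,1/2)$ in the dimension. Randomized smoothing attains this exponent, and no architecture or training method can improve it.

## 1. Introduction

Nikitin [1] asked for necessary and sufficient conditions, expressed in Hoare logic, under which a model keeps its properties on a new domain. His analogy theorem uses three ingredients: stability of a predicate, a regularity condition on its threshold function, and programs that move each state by at most $\gamma$. It gives sufficient conditions for transfer. Several lines of work bear on the converse, and on whether regularity is a real restriction.

The first is transport duality. One form of Strassen's theorem [2] reads:

*"A random displacement of length at most $\gamma$ turns $P$ into $Q$ if and only if $Q(f>0)\ge P(f>\gamma)$ for every 1-Lipschitz $f$."*

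The Kantorovich–Rubinstein theorem [3] is the corresponding statement for means. The witness $f$ may have exponential complexity, so neither theorem says when feasible models transfer. Distances defined by critics of bounded size were studied in [4]. The transport duality for restricted critics in [5] pairs each critic with its $c$-transform, which need not be efficiently computable.

The second line concerns the expressive power of Lipschitz models [6,7]. Its starting point is:

*"Every classifier is the sign of a 1-Lipschitz function that certifies its robustness, namely its signed distance function."*

Computing this function is NP-hard in general. That leaves open whether another Lipschitz score, cheap to evaluate, does almost as well on the data.

The third line is randomized smoothing [8,9], which makes any classifier Lipschitz at a loss polynomial in the dimension. Lower bounds are known for smoothing itself [10,11] and for particular architectures [12]. They do not cover arbitrary models.

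Finally, there are tasks on which robust classification is computationally hard [13,14]. These results do not distinguish stable models from regular ones.

The goal of this work is to prove a complete analogy theorem for efficient models (Theorem 1), and to determine how much the regularity condition costs them (Theorems 2 and 3).

## 2. Materials and methods

### 2.1. Stable and regular models

All objects are sequences indexed by $N$, which we suppress. The state space $X$ is a set of bit strings of polynomial length with a metric $d$. A *domain* is a probability distribution $P$ on $X$. We write $Pf$ for the mean of $f$.

A predicate $F:X\to\{0,1\}$ or a rational-valued *score* $f$ is *efficient* if Boolean circuits of polynomial size compute it. This includes ReLU networks and random forests with descriptions of polynomial length, however they were obtained.

We write $\mathrm{negl}$ for a quantity that is eventually smaller than every inverse polynomial. We write $P\approx Q$ if $|PF-QF|\le\mathrm{negl}$ for every efficient predicate $F$. When polynomially many such relations occur together, we require them to hold uniformly. That is, for each polynomial size bound, the largest advantage over all the pairs is negligible.

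A predicate is *$R$-stable at $x$* if it is constant on the closed ball of radius $R$ about $x$. A *regular model* is an efficient score with

$$|f(x)-f(y)|\le d(x,y)\qquad(x,y\in X).$$

Its sign is $\tau$-stable wherever $|f|>\tau$. For two equally likely classes with domains $P_0,P_1$, its certified accuracy at radius $\tau$ is

$$\operatorname{acc}_\tau(f)=\tfrac12P_1(f>\tau)+\tfrac12P_0(f<-\tau).$$

A large constant score achieves $1/2$.

### 2.2. The analogy theorem for efficient models

A *move* is a Markov kernel $S$ on $X$. It has *cost* $\gamma$ if $d(x,S(x))\le\gamma$ always, which is the randomized form of condition C1 in [1]. Moves are used only in proofs and need not be efficient. The logic has three rules.

| Rule | Premises | Conclusion |
|---|---|---|
| Move | $S$ has cost $\gamma$ | $\{P\}\,\gamma\,\{S(P)\}$ |
| Sequence | $\{P\}\,\gamma\,\{P'\}$ and $\{P'\}\,\gamma'\,\{Q\}$ | $\{P\}\,\gamma+\gamma'\,\{Q\}$ |
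| Consequence | $P\approx P'$, $\{P'\}\,\gamma'\,\{Q'\}$, $Q'\approx Q$, $\gamma'\le\gamma$ | $\{P\}\,\gamma\,\{Q\}$ |

Precisely, $\vdash\{P\}\,\gamma\,\{Q\}$ means that there is a chain of polynomial length

$$P=\mu_0\approx\nu_0\to\mu_1\approx\nu_1\to\cdots\to\mu_k\approx\nu_k=Q, \tag{1}$$

whose arrows are moves of total cost at most $\gamma$. We write $\vdash_{\rm mean}$ when each move is charged only its expected displacement. An arrow amounts to a coupling, so derivations can be reversed.

**Theorem 1 (analogy theorem).** *Let $d$ be integer-valued, with polynomially bounded diameter $\Delta\ge1$, and let $0\le\gamma\le\Delta$.*

*(a) Suppose that $d$ is the path metric of a graph and $\gamma$ is an integer. Then $\vdash\{P\}\,\gamma\,\{Q\}$ if and only if every regular model satisfies*

$$Q(f>0)\ge P(f>\gamma)-\mathrm{negl}.$$

*(b) We have $\vdash_{\rm mean}\{P\}\,\gamma\,\{Q\}$ if and only if every regular model satisfies $Pf-Qf\le\gamma+\mathrm{negl}$.*

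*(c) There is a single move $S$ of cost $\gamma$ with $S(P)\approx Q$ if and only if every efficient predicate satisfies*

$$QF\ge P(F=1\text{ on the whole ball of radius }\gamma)-\mathrm{negl}.$$

*In (a), $\gamma$ moves of cost one suffice. In (b), $\Delta$ moves suffice.*

We use the minimax method familiar from pseudoentropy [15].

**Lemma 1.** *Let $\mathcal K$ be a nonempty compact convex set of tuples $(\mu_i,\nu_i)_{i=0}^k$ of domains, with $k$ polynomially bounded. Then either some sequence of tuples in $\mathcal K$ has $\mu_i\approx\nu_i$ for all $i$, or there are an inverse polynomial $\varepsilon$ and scores $g_i:X\to[0,1]$ of polynomial total size such that, for infinitely many $N$,*

$$\sum_i(\mu_ig_i-\nu_ig_i)\ge\varepsilon\quad\text{throughout }\mathcal K. \tag{2}$$

**Proof.** Suppose that for every $j$ and all large $N$, some tuple gives circuits of size $N^j$ advantage at most $N^{-j}$ on each of its pairs. Letting $j$ grow slowly with $N$ gives the first alternative.

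Otherwise, fix $j$ for which this fails infinitely often. Consider the game in which one player chooses a tuple, the other chooses an index $i$ and a circuit $T$ of size at most $N^j+1$, and the payoff is $\mu_iT-\nu_iT$. By the minimax theorem, some distribution on pairs $(i,T)$ earns at least $N^{-j}$ against every tuple.

Let $\bar g_i(x)$ be the probability that the index is $i$ and $T(x)=1$. By Hoeffding's inequality and a union bound over $i$ and $x$, polynomially many samples give empirical averages $g_i$ within $N^{-j}/(4k+4)$ of $\bar g_i$ everywhere. Then (2) holds with $\varepsilon=N^{-j}/2$. ∎

**Proof of Theorem 1.**

*Soundness.* For a regular model, every predicate $f>t$ is efficient, so its probability changes negligibly across $\approx$. A move of cost $\gamma'$ lowers $f$ by at most $\gamma'$. Following (1), we obtain

$$Q(f>t-\gamma)\ge P(f>t)-\mathrm{negl}\quad\text{for all }t. \tag{3}$$

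This holds for any metric. In (b), the range of $f$ has length at most $\Delta$, so integration over thresholds shows that its mean changes negligibly across $\approx$. Across a move, the mean changes by at most the expected displacement. Soundness in (c) is immediate.

*Completeness in (a).* Put $k=\gamma$. Choose arbitrary distributions of pairs $(x_i,y_i)$, $1\le i\le k$, with $d(x_i,y_i)\le1$. Let $\nu_{i-1}$ and $\mu_i$ be the laws of $x_i$ and $y_i$, and put $\mu_0=P$, $\nu_k=Q$. These tuples form $\mathcal K$.

If there is no derivation of this form, Lemma 1 gives, infinitely often and for all such choices,

$$Pg_0-Qg_k+\sum_{i=1}^k\mathbb E\,[g_i(y_i)-g_{i-1}(x_i)]\ge\varepsilon. \tag{4}$$

Set $c_i=\min_{d(x,y)\le1}[g_i(y)-g_{i-1}(x)]$ and $h_i=g_i-c_1-\dots-c_i$. Then

$$h_i(y)\ge h_{i-1}(x)\ \text{ if }d(x,y)\le1,\qquad Ph_0-Qh_k\ge\varepsilon .$$

Since $0\le h_0\le1$ and $h_k\ge h_0$, some $\theta\in[0,1]$ has $P(h_0\ge\theta)-Q(h_k\ge\theta)\ge\varepsilon$.

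The sets $A_i=\{h_i\ge\theta\}$ are efficient, and $A_i$ contains $A_{i-1}$ together with all its neighbours. Hence $f=\sum_{i=0}^k1_{A_i}$ changes by at most one along each edge, and is a regular model. Since $\{f>\gamma\}=A_0$ and $\{f>0\}=A_k$, it violates the inequality in (a).

*Completeness in (b).* Put $k=\Delta$, and allow all pairs subject to $\sum_i\mathbb E\,d(x_i,y_i)\le\gamma$. If there is no derivation of this form, we again obtain (4). By linear programming duality, the minimum of the sum in (4) equals $\sum_ic_i-L\gamma$ for some $L\ge0$, where now

$$c_i=\min_{x,y}\,[g_i(y)-g_{i-1}(x)+L\,d(x,y)].$$

For $L\ge2$ these minima are attained with $x=y$, so we may take $L\le2$. With $h_i$ defined as before,

$$h_i(y)\ge h_{i-1}(x)-L\,d(x,y),\qquad Ph_0-Qh_k\ge L\gamma+\varepsilon. \tag{5}$$

Put $B=\max h_0$. The functions $h_i$ increase with $i$, and $h_k\ge B-L\Delta$. In particular, (5) forces $L>0$. For $0\le\theta<L$, define

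$$A_j=\{h_j\ge B-\theta-jL\},\qquad f_\theta=\sum_{j=0}^{\Delta-1}1_{A_j}.$$

These sets are nested. If $x\in A_j$, $d(x,y)=t\ge1$ and $j+t<\Delta$, then (5) gives $y\in A_{j+t}$. Thus $f_\theta$ is a regular model. From $h_0\le h_j\le h_k$, $h_0\le B$ and $h_k\ge B-L\Delta$, we get

$$h_0-B+L\Delta\le\int_0^Lf_\theta\,d\theta\le h_k-B+L\Delta .$$

Therefore some $\theta$ has $Pf_\theta-Qf_\theta\ge\gamma+\varepsilon/L\ge\gamma+\varepsilon/2$.

*Completeness in (c).* Let $\mathcal K$ consist of the pairs $(S(P),Q)$ with $S$ of cost $\gamma$. If no move works, Lemma 1 gives an efficient $g$ such that, infinitely often,

$$\mathbb E_{x\sim P}\min_{d(x,y)\le\gamma}g(y)-Qg\ge\varepsilon.$$

Integration over thresholds shows that some predicate $g\ge\theta$ violates the inequality in (c). ∎

Taking $t=\tau$ in (3) gives the following consequence, in any metric:

$$\vdash\{P_1\}\,\gamma\,\{P_0\}\ \text{ and }\ \gamma\le2\tau\quad\Longrightarrow\quad\operatorname{acc}_\tau(f)\le\tfrac12+\mathrm{negl}\ \text{ for every regular }f. \tag{6}$$

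### 2.3. Cryptographic tools

The lower bounds in Theorems 2 and 3 use the following assumption, with security against polynomial-size circuits.

**Assumption (O).** There exist an injective one-way function $\varphi$ and an indistinguishability obfuscator $\mathcal O$. Thus $\mathcal O$ is a randomized polynomial-time algorithm, $\mathcal O(C)$ is a circuit computing the same function as $C$, and $\mathcal O(C)\approx\mathcal O(C')$ whenever $C,C'$ have the same polynomial size and compute the same function.

Obfuscators have been constructed from well-studied hardness assumptions [16]. By averaging, their security also holds for random equivalent pairs $C,C'$, together with side information independent of the coins of $\mathcal O$.

We use three standard consequences of one-way functions [17,18].

- There are pseudorandom generators of any polynomial stretch.
- For uniform $u,a$, the Goldreich–Levin theorem gives $(\varphi(u),a,\langle a,u\rangle)\approx(\varphi(u),a,\langle a,u\rangle\oplus1)$.
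- There is a puncturable pseudorandom function $\Phi_K:\{0,1\}^n\to\{0,1\}^{2n}$. For each $v$, one can derive a key $K\{v\}$ that evaluates $\Phi_K$ away from $v$, and $\Phi_K(v)$ is indistinguishable from uniform given $K\{v\}$.

All length parameters below are polynomially related. The next lemma is the puncturing argument of [18,19].

**Lemma 2.** *Let $V\subset\{0,1\}^n$ have polynomial size. Let $C(v,\rho)$ and $C'(v,\rho)$ be circuits of polynomial size $s$ that vanish for $v\notin V$. Suppose that $C(v,\rho)\approx C'(v,\rho)$ for uniform $\rho$, uniformly in $v\in V$. Then, for a random key $K$,*

$$\mathcal O\big(v\mapsto C(v,\Phi_K(v))\big)\approx\mathcal O\big(v\mapsto C'(v,\Phi_K(v))\big),$$

*provided the circuits are padded to size $(s+n)^{c_0}$. The constant $c_0$ depends only on $\Phi$.*

**Proof.** Switch the inputs in $V$ from $C$ to $C'$ one at a time, in lexicographic order. An intermediate circuit stores only the current position $v$.

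To switch $v$, replace $K$ by $K\{v\}$ and hardwire the output at $v$. This preserves the function. In the hardwired output, replace $\Phi_K(v)$ by a uniform string, and then replace $C$ by $C'$. Now restore $\Phi_K(v)$ and $K$. There are $O(|V|)$ steps, each indistinguishable, and every circuit has size polynomial in $s+n$. ∎

### 2.4. Lists that can be recovered from half their entries

We identify subsets of $[n]$ with bit strings. Let $J\in[n]^m$ be a list of odd length, and let $1_J$ be the set of its entries. A set $e$ *covers* $J$ if it contains more than half of the entries, counted with multiplicity. Exactly one of $e$ and $e\oplus1_J$ covers $J$.

**Lemma 3.** *Fix $0<\alpha<1$. For all large $n$ there are integers $n^{\alpha/8}\le\lambda\le m\le n^\alpha/3$, with $m$ odd, and lists $J_u\in[n]^m$, $u\in\{0,1\}^\lambda$, such that polynomial-size circuits can*

1. *compute $J_u$ from $u$;*
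2. *given $e$ with $|e|\le n/8$, list all $u$ for which $e$ covers $J_u$.*

**Proof.** We compose the Parvaresh–Vardy construction, as used in [20], with a random sampler. Let $q$ be a power of $16$ with $n^{\alpha/2}\le q<16n^{\alpha/2}$. Put $h=q^{1/2}$, $k=q^{1/4}$ and $s=\lceil4/\alpha\rceil$, so that $h^s\ge n$.

Give each point of $\mathbb F_q^s$ a list of $\ell$ independent uniform elements of $[n]$. Call the point *heavy* for $e$ if more than a quarter of its list lies in $e$. For $|e|\le n/8$, this has probability at most $\exp(-\ell/32)$. The probability that some such $e$ has $n$ heavy points is at most

$$2^n\big(q^s\exp(-\ell/32)\big)^n.$$

This is less than one for a suitable odd $\ell=O(\log n)$. Fix lists for which it does not happen.

Put $\lambda=k\log_2q$, and regard $u$ as a polynomial of degree less than $k$ over $\mathbb F_q$. Fix an irreducible polynomial $E$ of degree $k$, and let $u_i=u^{h^i}\bmod E$. Define $J_u$ by concatenating the lists of the points

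$$(u_0(t),\dots,u_{s-1}(t)),\qquad t\in\mathbb F_q\setminus\{0\}. \tag{7}$$

Then $m=(q-1)\ell$ is odd, and the size bounds and property 1 hold.

Given $e$, find its heavy points. There are fewer than $h^s$ of them, so linear algebra gives a nonzero polynomial $W$ in $s$ variables, of degree less than $h$ in each, that vanishes on all of them.

If $e$ covers $J_u$, the point (7) is heavy for more than $(q-1)/3$ values of $t$. The polynomial $W(u_0(t),\dots,u_{s-1}(t))$ has degree at most $shk=sq^{3/4}<(q-1)/3$, so it is zero. Hence, in the field $\mathbb F_q[t]/(E)$, the element $u$ is a root of

$$W(Z,Z^h,\dots,Z^{h^{s-1}}).$$

This polynomial is nonzero and has degree less than $h^s=n^{O(1)}$. In characteristic two, Berlekamp's algorithm finds its roots in deterministic polynomial time. Testing each root proves property 2. ∎

## 3. Results

### 3.1. A model example

Work on $\{0,1\}^n$ with the Hamming metric, and put $r=\lfloor n/16\rfloor$. For a centre $c$ and a bit $\beta$, define

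$$B_{c,\beta}(z)=\beta\wedge[\,|z\oplus c|\le r\,].$$

This predicate is $r$-stable at $c$, with value $\beta$. For a list $J$ of odd length $m\le r$, define

$$B_{c,\beta,J}(z)=\begin{cases}B_{c\oplus1_J,\,1-\beta}(z)&\text{if }z\oplus c\text{ covers }J,\\ B_{c,\beta}(z)&\text{otherwise.}\end{cases}$$

This plants a nearby second centre with the opposite value. It has two properties.

- **(B1)** $B_{c,\beta,J}=B_{c\oplus1_J,\,1-\beta,\,J}$, because exactly one of $z\oplus c$ and $z\oplus c\oplus1_J$ covers $J$.
- **(B2)** $B_{c,\beta,J}(z)=B_{c,\beta}(z)$ unless $|z\oplus c|\le2r$ and $z\oplus c$ covers $J$. Indeed, both sides vanish when $|z\oplus c|>2r$.

These already give an unconditional bound for methods that use the classifier as a black box.

**Proposition.** *Let $1\le\tau\le n/32$. Suppose that a deterministic procedure computes $f^F(x)$ with at most $q$ queries to $F$. Suppose also that, for every $F$, the score $f^F$ is 1-Lipschitz and has the correct sign and modulus at least $\tau$ wherever $F$ is $r$-stable. Then $q\ge2^{\tau-2}$.*

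**Proof.** Let $m$ be the largest odd integer below $2\tau$. Choose $c$ and $J\in[n]^m$ independently and uniformly. Then $c'=c\oplus1_J$ is also independent of $J$.

Run the procedure at $c$ with oracle $B_{c,0}$, and at $c'$ with oracle $B_{c',1}$. A fixed set of size at most $n/8$ covers $J$ with probability at most $2^m8^{-m/2}=2^{-m/2}$. If $2q\,2^{-m/2}<1$, then by (B1) and (B2), for some $c,J$ both runs are unchanged under the single oracle $F=B_{c,0,J}$. This gives $2\tau\le f^F(c')-f^F(c)\le m$, a contradiction. Hence $q\ge2^{m/2-1}\ge2^{\tau-2}$. ∎

An arbitrary model may depend on the full code of the classifier, so the hidden list must be chosen afresh for each data point. We therefore place an obfuscated program inside the data point. That program is much longer than $n$. To obtain a radius proportional to the whole dimension, we reuse one program at every node of a large tree.

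### 3.2. Stability without regularity

**Theorem 2.** *Assume (O). For every $\alpha>0$ there are $\eta>0$, a polynomial-time predicate $F$ on the Hamming cube $\{0,1\}^N$, and polynomial-time samplable domains $P_0,P_1$ with polynomial-time decidable supports, such that for large $N$:*

1. *$F=\beta$ on the ball of radius $\eta N$ about every point in the support of $P_\beta$;*
2. *$\vdash\{P_0\}\,N^\alpha\,\{P_1\}$, by a derivation with three moves.*

*Consequently, every regular model has $\operatorname{acc}_{N^\alpha}(f)\le\frac12+\mathrm{negl}$.*

**Proof.** We may assume that $\alpha<1$ is rational. Take $\lambda,m,J_u$ from Lemma 3. For large $n$ we have $m\le r$.

*Step 1: the task.* Consider the complete $n$-ary tree of constant depth $D$, to be chosen in Step 5. Name its nodes by $n$-bit strings, and denote the children of $v$ by $v1,\dots,vn$.

Given a class $\beta$ and a random key $K$, put $b(\mathrm{root})=\beta$. For every other node, let $b(v)$ be the first bit of $\Phi_K(v)$. At an internal node put $c_v=(b(v1),\dots,b(vn))$, and define the circuit

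$$\Gamma[b](v,z)=B_{c_v,b(v)}(z).$$

All our circuits output zero on invalid node names. All circuits denoted by $\Gamma$ are padded to a common size, fixed in Step 5. Let $\Pi=\mathcal O(\Gamma[b])$, and let $\omega$ consist of $K$ and the coins of $\mathcal O$. Step 5 will ensure that $\Pi$ and $\omega$ fit into $n^D$ bits each.

Let $\mathrm{Enc}$ be a binary code of constant rate on messages of $n^D$ bits, with polynomial-time encoding and correction of a constant fraction of errors [21]. Let $G$ be a pseudorandom generator with a uniform seed $\sigma\in\{0,1\}^\lambda$. A sample of $P_\beta$ is

$$x=\big(\mathrm{Enc}(\Pi),\ b|_{\rm leaves},\ G(\sigma)\oplus\omega,\ \sigma\big). \tag{8}$$

For a given $N$, take the largest $n$ for which this fits, and pad with zeros. Then $n^D\le N=O(n^D)$. To decide membership in the support of $P_\beta$, recover $\omega$ from the last two fields and rerun the sampler.

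*Step 2: the stable classifier.* The predicate $F$ decodes $\Pi$ and reads the leaf values. Going up the tree, it gives each internal node $v$ the value $\Pi(v,z)$, where $z$ lists the values of its children. It outputs the value at the root, or zero if the input is malformed.

If $\Pi$ is decoded correctly, a node can receive a value different from $b(v)$ only when more than $r$ of its children do. Changing the root therefore requires changing at least $(r+1)^D\ge(n/16)^D$ leaves. Spoiling the decoding also requires $\Omega(n^D)$ changes. This proves assertion 1.

*Step 3: planting second centres.* Let $L_\beta$ be the law of $(\Pi,b|_{\rm leaves})$. Take an independent key $K'$, and read $u_v,a_v\in\{0,1\}^\lambda$ from $\Phi_{K'}(v)$. For $j\in\{0,1\}$, put

$$y_j(v)=\big(\varphi(u_v),\ a_v,\ \langle a_v,u_v\rangle\oplus j\big).$$

Say that $w$ *passes* a triple $(t,a,j')$ if $\varphi(w)=t$ and $\langle a,w\rangle=j'$. Since $\varphi$ is injective, exactly $u_v$ passes $y_0(v)$, and nothing passes $y_1(v)$.

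Given circuits for $b$ and $y$, define $\Gamma[b,y](v,z)$ as follows. If $|z\oplus c_v|\le2r$, use Lemma 3 to list all $w$ for which $z\oplus c_v$ covers $J_w$. If one of them passes $y(v)$, output $B_{c_v\oplus1_{J_w},\,1-b(v)}(z)$. In all other cases, output $B_{c_v,b(v)}(z)$. Using (B2), we have the equalities of functions

$$\Gamma[b,y_1]=\Gamma[b],\qquad \Gamma[b,y_0](v,\cdot)=B_{c_v,\,b(v),\,J_{u_v}}. \tag{9}$$

Fix $K$, and hence the leaves. Then

$$\mathcal O(\Gamma[b])\approx\mathcal O(\Gamma[b,\mathcal O(y_1)])\approx\mathcal O(\Gamma[b,\mathcal O(y_0)])\approx\mathcal O(\Gamma[b,y_0]).$$

The first and last relations compare equivalent circuits. The middle one follows from Lemma 2 and the Goldreich–Levin theorem. Thus $L_\beta\approx H_\beta$, where $H_\beta$ is the law of $(\mathcal O(\Gamma[b,y_0]),\,b|_{\rm leaves})$.

*Step 4: changing the class.* Define bits on the tree by

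$$\delta(\mathrm{root})=1,\qquad\delta(vi)=\delta(v)\wedge[\,i\text{ occurs in }J_{u_v}\,].$$

At most $m^D$ leaves have $\delta=1$. In a sample of $H_0$, replace the leaf values by those of $b'=b\oplus\delta$, and leave the program untouched. Call the resulting law $H'$. This coupling defines a move of cost $m^D$.

We claim that $H'\approx H_1$. If $\delta(v)=0$, passing from $b$ to $b'$ changes neither $b(v)$ nor $c_v$. If $\delta(v)=1$, it flips $b(v)$ and adds $1_{J_{u_v}}$ to $c_v$. By (B1) and (9), the circuits $\Gamma[b,y_0]$ and $\Gamma[b',y_0]$ compute the same function. Hence $H'$ is indistinguishable from the law of

$$\big(\mathcal O(\Gamma[T,y_0]),\ T|_{\rm leaves}\big),\qquad T=\mathcal O(b'). \tag{10}$$

Fix $K'$, so that $\delta$ and $y_0$ are fixed circuits. Let $b_1$ be the labelling of class 1 obtained from $K$. Both $b'$ and $b_1$ equal 1 at the root. Elsewhere they are $\rho\oplus\delta(v)$ and $\rho$, where $\rho$ is the first bit of $\Phi_K(v)$. For uniform $\rho$ these have the same law, so Lemma 2 gives $\mathcal O(b')\approx\mathcal O(b_1)$.

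The pair (10) is efficiently computable from $T$, so we may substitute $T=\mathcal O(b_1)$. Removing the inner obfuscation preserves the function, and gives $H_1$. This proves the claim.

*Step 5: choosing the depth.* For any fixed $D$ and large $n$, node names fit into $n$ bits and $D\le n$. The circuits for $b,y_j,\delta,b'$ make $O(n)$ calls to $\Phi$, $\varphi$ and the circuits of Lemma 3. The padding in Lemma 2, the construction of $\Gamma$, and the two nested applications of $\mathcal O$ each increase size by a polynomial that does not depend on $D$.

Thus the common size of the circuits $\Gamma$, and the lengths of $\Pi$ and $\omega$, can be bounded by $n^C$ for large $n$, with $C$ independent of $D$. Choose an integer $D\ge C$.

*Step 6: the derivation.* In (8), set $\sigma$ to zero in the last field. This move costs $\lambda$. The third field is now indistinguishable from an independent uniform string. Let $\widetilde L$ denote the domain obtained from a law $L$ by encoding its first component and appending that uniform string and zeros. Let $P_\beta^0$ denote $P_\beta$ after the erasure. Then

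$$P_0\to P_0^0\approx\widetilde L_0\approx\widetilde H_0\to\widetilde{H'}\approx\widetilde H_1\approx\widetilde L_1\approx P_1^0\to P_1,$$

where the last move reverses an erasure. The total cost is $m^D+2\lambda\le3m^D\le N^\alpha$. This proves assertion 2. Reversing the derivation and applying (6) bounds the certified accuracy. ∎

### 3.3. The price of regularity in the $\ell_p$ metrics

Let $X$ be the grid of spacing $1/M$ in $[-1,1]^N$, where $M\ge N$ is a polynomially bounded power of two. Fix $1\le p\le\infty$, give $X$ the $\ell_p$ metric, and put

$$\kappa=\max(1/p,\,1/2).$$

**Theorem 3.**

*(a) Let $F$ be efficient and let $1/M\le R\le2N$. There is a regular model that, wherever $F$ is $R$-stable, has the correct sign and modulus at least $cR/(N^\kappa\sqrt{\log 2N})$. Here $c>0$ is an absolute constant.*

*(b) Assume (O). For every $\alpha>0$ there are such $F$ and $R$, and efficiently samplable domains $P_0,P_1$, for which $F$ is correct and $R$-stable at every data point, but every regular model has*

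$$\operatorname{acc}_{R/N^{\kappa-\alpha}}(f)\le\tfrac12+\mathrm{negl}.$$

Part (a) is Gaussian smoothing [8,9]. We include its proof to check that an efficient score can be made exactly Lipschitz.

**Proof.** (a) Extend $F$ to $\mathbb R^N$ by rounding each coordinate to the nearest grid value. If $F$ is $R$-stable at a grid point, its extension is $R/2$-stable there.

For a standard Gaussian vector $\xi$, we have $\mathbb E\|\xi\|_p\le A$, where $A=N^{1/p}\sqrt{2\log2N}$. Put $s=R/(20A)$ and $g(x)=\mathbb EF(x+s\xi)$. By Markov's inequality, $|g-F|\le1/10$ at the $R$-stable points. By Pinsker's inequality,

$$|g(x)-g(y)|\le\frac{\|x-y\|_2}{2s}\le\Lambda\|x-y\|_p,$$

where $\Lambda$ is $10N^\kappa\sqrt{2\log2N}/R$ rounded up to a power of two. Note that $\Lambda\ge1/N$.

By Hoeffding's inequality and a union bound over the grid, an average $\hat g$ over polynomially many fixed noise vectors is within $1/(10NM)$ of $g$ on $X$. It is efficient, because adding a fixed vector and rounding is a coordinatewise table lookup. Distinct grid points are at distance at least $1/M$, so $\hat g$ is $2\Lambda$-Lipschitz. The score $(\hat g-\frac12)/(2\Lambda)$ has the required properties.

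(b) Apply Theorem 2 with exponent $\alpha/2$. Suppose first that $p\le2$. Regard $\{0,1\}^N$ as a subset of the grid, and threshold each coordinate at $1/2$ before classifying. A perturbation $\xi$ changes at most $(2\|\xi\|_p)^p$ bits, so we may take $R=\frac12(\eta N)^{1/p}$. The derivation costs at most $N^{\alpha/2}$ in $\ell_p$.

Now let $p>2$. By ignoring at most half the coordinates, we may assume that $N$ is a power of two. Let $H$ be the $N\times N$ Hadamard matrix with entries $\pm1$. Embed the cube by $x\mapsto Hx/N$, and classify $y$ by first thresholding $H^{\mathsf T}y$ at $1/2$. A perturbation $\xi$ changes at most

$$4\|H^{\mathsf T}\xi\|_2^2\le4N^{2-2/p}\|\xi\|_p^2$$

bits, so we may take $R=\frac12\sqrt\eta\,N^{1/p-1/2}$. One bit flip now has length $N^{1/p-1}$, so the derivation costs at most $N^{\alpha/2+1/p-1}$.

Both embeddings are efficient and therefore preserve $\approx$. In both cases the cost is $O(RN^{\alpha/2-\kappa})$, and (6) completes the proof. ∎

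**Table 1.** Worst-case loss of radius in passing from an efficient stable model to a regular one. The lower bounds assume (O).

| Metric | Loss that always suffices | Loss that can be forced, for every $\alpha>0$ |
|---|---|---|
| $\ell_p$, $1\le p\le2$ | $O(N^{1/p}\sqrt{\log N})$ | $N^{1/p-\alpha}$ |
| $\ell_p$, $2\le p\le\infty$ | $O(\sqrt{N\log N})$ | $N^{1/2-\alpha}$ |

## 4. Discussion of results

Theorem 1 supplies, for efficient models, necessary and sufficient conditions of the kind sought in [1]. Applied to each class separately, it describes when certified predictions carry over to the target domain. It also shows that, in a graph metric, small moves and indistinguishability suffice to prove every valid transfer statement of the form (a).

The alternation in (1) is essential. By analogy with pseudoentropy [15], one might expect transfer to mean that $P$ and $Q$ are indistinguishable from two domains that are close in Wasserstein distance. Theorem 2 refutes this. Since the supports are decidable, a first move of cost at most $\eta N$ ends in a domain on which $F=0$ almost always. Likewise, a last such move starts from a domain on which $F=1$ almost always. So two moves cannot achieve cost $\eta N$, although three achieve $N^\alpha$.

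To our knowledge, Theorem 2 is the first separation of efficient robust classifiers from all efficient Lipschitz classifiers. In contrast to [10–12], it places no restriction on how the score is built. In contrast to [13,14], the robust classifier is an explicit polynomial-time algorithm. Its robustness at each data point can even be certified efficiently, by testing membership in the support. The obstruction lies specifically in the global Lipschitz condition.

Several ingredients have precedents. Hidden nearby points with a different label occur in undetectable backdoors [22], and hidden pairs of points occur in lower bounds for Lipschitz filters [23]. Obfuscated circuits supported on Hamming balls were used in [24] for differential privacy, under a stronger notion of obfuscation. The main additional steps here are the symmetry (B1), the use of list recovery to hide either centre from the other, and the tree that makes the exponent sharp.

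Some hardness assumption is necessary. If $\mathrm{NP}\subset\mathrm{P/poly}$, the signed Hamming distance to the decision boundary is efficient, and the conclusion of Theorem 2 fails. We do not know whether obfuscation can be replaced by a weaker assumption. The tasks we construct are artificial, and the theorems make no claim about the size of the gap on natural data.

## 5. Conclusion

For efficient regular models, analogy between domains is exactly derivability from bounded moves, sequential composition and indistinguishability. For efficient stable models, it is exactly one move followed by indistinguishability. Under assumption (O), the two notions differ by a factor almost linear in the dimension of the Hamming cube. In $\ell_p$, regularity costs a power of the dimension with sharp exponent $\max(1/p,1/2)$.
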